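# A Short Proof of the Oracle Property of Logistic Regression with Adaptive Elastic Net

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hua, Zhao and Lian showed that adaptive elastic net logistic regression (AEN-LR) has the oracle property. We give a shorter proof under weaker assumptions. With the secant slopes of the sigmoid as weights, the optimality conditions become one exact linear equation, which yields the rate of convergence, the zero coefficients and the normal limit in turn. The objective function is never expanded, the estimator is not first confined to a neighbourhood of the true parameter, and no theorem on convergence of minimizers is used. The only limit theorems needed are the law of large numbers, the central limit theorem and Slutsky's theorem.

**Keywords:** Logistic regression, Adaptive elastic net, Oracle properties, Secant slope

## 1. Introduction

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent copies of a pair $(\mathbf x,y)\in\mathbb R^d\times\{0,1\}$, with $d$ fixed. The logistic model assumes that $P(y=1\mid\mathbf x)=\sigma(\mathbf x^T\boldsymbol\beta_0)$, where $\sigma(t)=1/(1+e^{-t})$. Its negative log-likelihood is

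$$l(\boldsymbol\beta)=\sum_{i=1}^n\left[\log\big(1+e^{\mathbf x_i^T\boldsymbol\beta}\big)-y_i\mathbf x_i^T\boldsymbol\beta\right].\tag{1}$$

Variables can be selected by adding a penalty to (1). The elastic net of Zou and Hastie [1] adds an L1 term and an L2 term. Zou [2] put data-dependent weights in the L1 term and obtained the oracle property: the zero coefficients are found with probability tending to one, and the others are estimated as efficiently as if the zeros were known. Zou and Zhang [3] and Ghosh [4] combined the two penalties for linear regression. Hua, Zhao and Lian [5, Theorem 1] gave the logistic version.

For least squares, such theorems have short proofs because the curvature of the loss is constant. See Amann and Schneider [6] for the rate and for selection, and Ghosh, Gupta and Ghosh [7, Section 5] for the full oracle property. The curvature of (1) vanishes at infinity, and the two standard proofs deal with this by working locally.

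a) The proof in [2], which [5] follows, expands the rescaled objective and finds a limit that takes the value $+\infty$. It passes to the minimizers by the epi-convergence theory of Geyer [8] and Knight and Fu [9]. The convexity lemmas of Hjort and Pollard [10] offer a more elementary way to control minimizers. Neither tool gives exact zeros, so the score must then be expanded as well.

b) The proof of Fan and Li [11] expands the objective uniformly on a sphere of radius $C/\sqrt n$ to trap a local minimizer. It then expands the score to obtain sparsity and normality.

Our proof linearizes once, exactly, and then runs as it does for least squares. Its ingredients have earlier sources. The order of the steps (rate, zeros, limit law) is that of [11] and [7]. Multiplying the optimality conditions by the estimation error is the basic inequality of lasso theory; see Huang and Zhang [12, Lemma 1], who also bound the curvature of generalized linear models from below. The lower bound on the secant slope of $\sigma$ is due to Faury, Abeille, Calauzènes and Fercoq [13, Lemmas 9 and 10], building on Bach [14]. They apply it to bandits with bounded covariates and a compact parameter set. We derive it in one line and use it in a form that needs neither restriction. This replaces the whole analysis of the objective in a) and b).

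Section 2 defines the estimator. Section 3 proves the oracle property and records the grouping effect. Section 4 concludes.

## 2. The Adaptive Elastic Net Logistic Regression

Let $\hat{\boldsymbol\beta}^*$ be an initial estimator, for example the ordinary elastic net. Fix $\gamma>0$ and put

$$w_j=|\hat\beta_j^*|^{-\gamma}\in(0,\infty],\qquad j=1,\dots,d.$$

For tuning parameters $\lambda_1^*>0$ and $\lambda_2\ge0$, which depend on $n$, the AEN-LR objective is

$$l(\boldsymbol\beta)+\lambda_1^*\sum_{j=1}^d w_j|\beta_j|+\lambda_2\|\boldsymbol\beta\|^2.\tag{2}$$

Here $\|\cdot\|$ is the Euclidean norm, or the operator norm for matrices. We set $\infty\cdot0=0$, so an infinite weight forces its coefficient to be zero. On the subspace where (2) is finite, it is continuous and tends to infinity with $\|\boldsymbol\beta\|$, because $l\ge0$. Hence it attains its minimum.

## 3. The Properties of AEN-LR

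**Definition 1** An AEN-LR estimate $\hat{\boldsymbol\beta}$ is any measurable choice of a minimizer of (2).

Write

$$\mathbf g=\frac1{\sqrt n}\left[\sum_{i=1}^n\mathbf x_i\big(y_i-\sigma(\mathbf x_i^T\hat{\boldsymbol\beta})\big)-2\lambda_2\hat{\boldsymbol\beta}\right],\qquad c_j=\frac{\lambda_1^*w_j}{\sqrt n}.$$

Taking one-sided derivatives of (2) in each coordinate gives the KKT conditions

$$|g_j|\le c_j\ \text{ for all } j,\qquad g_j=c_j\operatorname{sgn}\hat\beta_j\ \text{ if }\hat\beta_j\ne0.\tag{3}$$

They hold trivially when $w_j=\infty$.

### 3.1 Oracle properties

Let $A=\{j:\beta_{0j}\neq0\}$. A subscript $A$ selects the coordinates in $A$. We use the following conditions from [5].

(A1) The Fisher information $\mathbf I=E[\sigma'(\mathbf x^T\boldsymbol\beta_0)\mathbf x\mathbf x^T]$ is finite and positive definite. Its $A\times A$ block is denoted by $\mathbf I_1$.

(A2) There are an open ball $\Omega$ centred at $\boldsymbol\beta_0$ and a function $M$ such that $|\sigma''(\mathbf x^T\boldsymbol\beta)|\le M(\mathbf x)$ for all $\boldsymbol\beta\in\Omega$, and $E[M(\mathbf x)\|\mathbf x\|^3]<\infty$.

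(A3) For some $a_n\to\infty$, we have $a_n(\hat{\boldsymbol\beta}^*-\boldsymbol\beta_0)=O_p(1)$ and $a_n^\gamma\lambda_1^*/\sqrt n\to\infty$.

In [5] the moment condition in (A2) reads $E[M(\mathbf x)|\mathbf x^T\mathbf b|^3]<\infty$ for all $\mathbf b$. Taking coordinate vectors for $\mathbf b$ shows that the two forms are equivalent.

**Theorem 1 (Oracle properties)** Assume (A1)–(A3), $\lambda_1^*/\sqrt n\to0$ and $\lambda_2/\sqrt n\to0$. Then:

1. Asymptotic normality: $\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)_A\xrightarrow{d}N(\mathbf 0,\mathbf I_1^{-1})$.
2. Sparsity: $P(\hat\beta_j=0\text{ for all }j\notin A)\to1$.

This contains Theorem 1 of [5], which assumes in addition that $\lambda_2\to0$ and $\lambda_1^*n^{(\gamma-1)/2}\to\infty$.

**Proof:** For $j\in A$ we have $w_j\xrightarrow{p}|\beta_{0j}|^{-\gamma}$. For $j\notin A$ we have $1/c_j=|a_n\hat\beta_j^*|^\gamma\sqrt n/(a_n^\gamma\lambda_1^*)$. Therefore

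$$c_j\xrightarrow{p}0\quad(j\in A),\qquad c_j\xrightarrow{p}\infty\quad(j\notin A).\tag{4}$$

In particular $\mathbf g_A=o_p(1)$, by (3).

*Step 1: an exact linear equation.* Put $\mathbf u=\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)$ and $v_i=\sigma'(\mathbf x_i^T\boldsymbol\beta_0)$. By the mean value theorem,

$$\sigma(\mathbf x_i^T\hat{\boldsymbol\beta})-\sigma(\mathbf x_i^T\boldsymbol\beta_0)=q_i\,\mathbf x_i^T\mathbf u/\sqrt n,\qquad q_i=\sigma'(\xi_i),$$

with $\xi_i$ in the closed interval between $\mathbf x_i^T\boldsymbol\beta_0$ and $\mathbf x_i^T\hat{\boldsymbol\beta}$. Substituting in the definition of $\mathbf g$ gives

$$\mathbf H\mathbf u=\mathbf Z-\mathbf g,\tag{5}$$

where

$$\mathbf H=\frac1n\sum_{i=1}^nq_i\mathbf x_i\mathbf x_i^T+\frac{2\lambda_2}{n}\mathrm{Id},\qquad \mathbf Z=\frac1{\sqrt n}\sum_{i=1}^n\mathbf x_i\big(y_i-\sigma(\mathbf x_i^T\boldsymbol\beta_0)\big)-\frac{2\lambda_2}{\sqrt n}\boldsymbol\beta_0.$$

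The summands in $\mathbf Z$ are i.i.d. with mean zero and covariance $\mathbf I$, so $\mathbf Z\xrightarrow{d}N(\mathbf 0,\mathbf I)$.

*Step 2: the rate.* We have $\sigma'=\sigma(1-\sigma)$, the map $p\mapsto p(1-p)$ is 1-Lipschitz on $[0,1]$, and $\sigma$ is increasing. Hence

$$|q_i-v_i|\le|\sigma(\xi_i)-\sigma(\mathbf x_i^T\boldsymbol\beta_0)|\le q_i|\mathbf x_i^T\mathbf u|/\sqrt n.\tag{6}$$

It follows that, however large $\mathbf u$ may be,

$$\frac{v_i}{1+\|\mathbf x_i\|}\le\Big(1+\frac{\|\mathbf u\|}{\sqrt n}\Big)q_i.\tag{7}$$

Let $\kappa_n$ be the least eigenvalue of $n^{-1}\sum_iv_i\mathbf x_i\mathbf x_i^T/(1+\|\mathbf x_i\|)$. This i.i.d. average converges to its mean. The mean is positive definite, since (A1) excludes $\mathbf b^T\mathbf x=0$ a.s. for $\mathbf b\ne\mathbf 0$. Thus $\kappa_n\xrightarrow{p}\kappa>0$.

For $j\notin A$ we have $u_j=\sqrt n\hat\beta_j$, so $u_jg_j\ge0$ by (3). Multiplying (5) by $\mathbf u^T$ therefore gives $\mathbf u^T\mathbf H\mathbf u\le K\|\mathbf u\|$, where $K=\|\mathbf Z\|+\|\mathbf g_A\|=O_p(1)$. With (7), this yields

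$$\kappa_n\|\mathbf u\|^2\le\Big(1+\frac{\|\mathbf u\|}{\sqrt n}\Big)K\|\mathbf u\|,\qquad\text{hence}\qquad\Big(\kappa_n-\frac K{\sqrt n}\Big)\|\mathbf u\|\le K.$$

The last bracket tends to $\kappa$ in probability, so $\mathbf u=O_p(1)$.

*Step 3: the two conclusions.* By Step 2, $\hat{\boldsymbol\beta}\in\Omega$ with probability tending to one. On that event (A2) gives

$$\Big\|\frac1n\sum_{i=1}^n(q_i-v_i)\mathbf x_i\mathbf x_i^T\Big\|\le\frac{\|\mathbf u\|}{\sqrt n}\cdot\frac1n\sum_{i=1}^nM(\mathbf x_i)\|\mathbf x_i\|^3=o_p(1).\tag{8}$$

So $\mathbf H\xrightarrow{p}\mathbf I$ by the law of large numbers, and (5) shows that $\mathbf g=O_p(1)$. For $j\notin A$, (3) and (4) now give

$$P(\hat\beta_j\ne0)\le P(|g_j|=c_j)\to0,$$

which is sparsity. The rows of (5) indexed by $A$ then read $\mathbf I_1\mathbf u_A=\mathbf Z_A+o_p(1)$. Since $\mathbf Z_A\xrightarrow{d}N(\mathbf 0,\mathbf I_1)$, Slutsky's theorem gives $\mathbf u_A\xrightarrow{d}N(\mathbf 0,\mathbf I_1^{-1})$. ∎

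The same argument gives three further facts, none of which is needed above.

a) *Other weights.* The weights enter only through (4). Consider the variant $w_j=(|\hat\beta_j^*|+1/n)^{-\gamma}$ of [3], also mentioned in [5]. The first half of (4) is unchanged. For $j\notin A$,

$$\frac1{c_j}\le2^\gamma\left(\frac{\sqrt n\,|\hat\beta_j^*|^\gamma}{\lambda_1^*}+\frac1{\lambda_1^*n^{(\gamma-1)/2}}\right).$$

The right side tends to zero in probability under the assumptions of [5], so this variant is covered too.

b) *The initial estimator.* Steps 1 and 2 use neither (A2) nor the second half of (4). They therefore apply to the ordinary elastic net, which has all $w_j=1$, whenever its parameters $\lambda_1>0$ and $\lambda_2$ are $o(\sqrt n)$. That estimator is thus $\sqrt n$-consistent. If it is used as $\hat{\boldsymbol\beta}^*$, then (A3) holds with $a_n=\sqrt n$ as soon as $\lambda_1^*n^{(\gamma-1)/2}\to\infty$.

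c) *Condition (A2) can be replaced by $E\|\mathbf x\|^2<\infty$.* In that case, for every $\varepsilon>0$,

$$P\big(\max_i\|\mathbf x_i\|>\varepsilon\sqrt n\big)\le nP(\|\mathbf x\|^2>\varepsilon^2n)\to0.$$

By Step 2, $\tau=\max_i|\mathbf x_i^T\mathbf u|/\sqrt n=o_p(1)$. When $\tau<1$, (6) gives $|q_i-v_i|\le v_i\tau/(1-\tau)$. The left side of (8) is then at most $\frac{\tau}{1-\tau}\cdot\frac1n\sum_iv_i\|\mathbf x_i\|^2=o_p(1)$, and (8) was the only use of (A2).

### 3.2 The grouping effect

For completeness we note that (3) also gives the second theorem of [5]. The argument is the standard one from [1], [4] and [5].

**Theorem 2 (the grouping effect)** Let $\lambda_2>0$ and $\hat r_i=y_i-\sigma(\mathbf x_i^T\hat{\boldsymbol\beta})$. If $\hat\beta_k\hat\beta_l>0$, then

$$|\hat\beta_k-\hat\beta_l|\le\frac1{2\lambda_2}\left[\Big|\sum_{i=1}^n(x_{ik}-x_{il})\hat r_i\Big|+\lambda_1^*|w_k-w_l|\right],$$

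and

$$|w_k-w_l|\le\frac{\gamma\,|\hat\beta_k^*-\hat\beta_l^*|}{\min(|\hat\beta_k^*|,|\hat\beta_l^*|)^{\gamma+1}}.$$

**Proof:** Both coefficients are nonzero, so both weights are finite. Let $s$ be the common sign of the coefficients. By (3),

$$2\lambda_2\hat\beta_j=\sum_{i=1}^nx_{ij}\hat r_i-\lambda_1^*w_js,\qquad j=k,l.$$

Subtracting gives the first bound. The second follows from the mean value theorem for $t\mapsto t^{-\gamma}$. ∎

## 4. Conclusion

The oracle property of AEN-LR follows from the single equation $\mathbf H\mathbf u=\mathbf Z-\mathbf g$. Its inner product with $\mathbf u$ gives the rate, its rows outside $A$ give sparsity, and its rows in $A$ give the normal limit. No preliminary localization is needed, because inequality (7) holds at every distance from $\boldsymbol\beta_0$. The proof also allows any $\lambda_2=o(\sqrt n)$, and it dispenses with the third-derivative condition when the covariates have finite second moments.

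## References

[1] H. Zou and T. Hastie, Regularization and variable selection via the elastic net, Journal of the Royal Statistical Society, Series B, 67(2):301–320, (2005).

[2] H. Zou, The adaptive lasso and its oracle properties, Journal of the American Statistical Association, 101:1418–1429, (2006).

[3] H. Zou and H. H. Zhang, On the adaptive elastic-net with a diverging number of parameters, Annals of Statistics, 37(4):1733–1751, (2009).

[4] S. Ghosh, On the grouped selection and model complexity of the adaptive elastic net, Statistics and Computing, 21:451–462, (2011).

[5] Q. Hua, S. P. Zhao and S. Lian, Study on the properties of penalized logistic regression with adaptive elastic net, International Journal of Science and Research, ISSN 2319-7064.

[6] N. Amann and U. Schneider, Uniform asymptotics and confidence regions based on the adaptive Lasso with partially consistent tuning, arXiv:1810.02665, (2018).

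[7] S. Ghosh, S. Gupta and S. Ghosh, L-PASSO: Adaptive log-penalized variable selector, with sparse selection and robustness to the pilot estimator, arXiv:2610.38092, (2026).

[8] C. J. Geyer, On the asymptotics of constrained M-estimation, Annals of Statistics, 22(4):1993–2010, (1994).

[9] K. Knight and W. Fu, Asymptotics for lasso-type estimators, Annals of Statistics, 28(5):1356–1378, (2000).

[10] N. L. Hjort and D. Pollard, Asymptotics for minimisers of convex processes, preprint, (1993); arXiv:1107.3806.

[11] J. Fan and R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, Journal of the American Statistical Association, 96:1348–1360, (2001).

[12] J. Huang and C.-H. Zhang, Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications, Journal of Machine Learning Research, 13:1839–1864, (2012).

[13] L. Faury, M. Abeille, C. Calauzènes and O. Fercoq, Improved optimistic algorithms for logistic bandits, arXiv:2002.07530, (2020).

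[14] F. Bach, Self-concordant analysis for logistic regression, Electronic Journal of Statistics, 4:384–414, (2010).
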